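# A Rigidity Theorem on Optimal Chain Reachable Robustness of Dissipative Diffeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is chain reachable robust if, from every initial state, the set reachable under noise of size $\delta$ converges to the closure of the true reachable set as $\delta\to0$. We ask how fast this convergence can be, and which systems are the fastest. Consider a robust, volume-contracting $C^2$ diffeomorphism that maps a compact connected subset of $\mathbb R^n$ into its interior. From initial states in the attractor, the error is at least $\delta$. We show that the worst-case error is at least of order $\delta\log(1/\delta)$, unless the attractor is a hyperbolic sink. If the two errors are $O(\delta)$ and $O(\delta\log(1/\delta))$, then the attractor is either a hyperbolic sink or a normally attracting $C^1$ submanifold on which the map is topologically conjugate to a minimal translation of a torus. This conclusion fails in $\mathbb R^5$ if the second bound is relaxed by any factor tending to infinity.

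## 1 Introduction

Reachable sets are usually computed by over-approximation. Rounding and discretization act as noise of some size $\delta$, and an algorithm encloses everything that the noisy system can reach. Collins [6] showed that the reachable set is computable, in the sense of computable analysis, exactly when these enclosures converge to its closure. This property is called chain reachable robustness. Fitzsimmons and Liu [12] showed that robustness from every initial state restricts the long-term behavior of a system on a compact space: every minimal set must be Lyapunov stable.

Their argument rests on an $\epsilon$-$\delta$ form of robustness [12, Lemma 1], which says that for every safety margin $\epsilon$ some noise level $\delta$ is tolerable. In this work we ask how large $\delta$ can be in terms of $\epsilon$, and what the systems that tolerate the most noise look like.

We answer this for robust, volume-contracting $C^2$ diffeomorphisms, without control, that map a compact connected set $X\subseteq\mathbb R^n$ into its interior. Such a system has a unique minimal set $A$. Let $\rho(\delta)$ be the error of the over-approximation from the worst initial state, and let $\rho_A(\delta)\ge\delta$ be the error from initial states in $A$. Theorem 1 exhibits a gap: either $A$ is a hyperbolic sink and $\rho(\delta)=O(\delta)$, or $\rho(\delta)\ge c\,\delta\log(1/\delta)$ for all small $\delta$.

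Our main result, Theorem 3, characterizes the systems with $\rho_A(\delta)=O(\delta)$ and $\rho(\delta)=O(\delta\log(1/\delta))$. Apart from sinks, they are all quasi-periodic. The set $A$ is a normally attracting $C^1$ submanifold, and a Lipschitz homeomorphism $\mathbb T^d\to A$ conjugates a translation to the dynamics. In the plane, the bound on $\rho$ alone forces $A$ to be a sink or a rectifiable circle carrying an irrational rotation. Two examples show that the rate cannot be relaxed and that the conjugacy need not be bi-Lipschitz.

Quantitative robustness has been studied through computational complexity [3, 4], and Grüne [14] relates the response of an attracting set to noise to its rate of attraction. If noisy orbits must follow the true orbit at equal times, then on a connected space the attractor is a point [17, Proposition 5.1]. Reachable sets forget time, which leaves room for other attractors. The results closest in spirit to ours are Mañé's theorem that persistent manifolds are normally hyperbolic [18] and the theorem of Pilyugin and Tikhomirov that Lipschitz shadowing implies structural stability [19]. Like [19], we begin by linearizing noisy orbits. Unlike [18], we do not know in advance that $A$ is a manifold. Moreover, linearization bounds the derivatives of the iterates only on average, and they can in fact be unbounded. So neither the classical equicontinuity argument nor the theory of bounded cocycles over minimal systems [7] applies directly. To our knowledge, the question has not been considered before.

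Section 2 introduces the errors and collects background on minimal sets and chains. Section 3 proves the lower bound, builds an invariant measure that dominates Hausdorff measure on $A$, and uses it to prove Theorem 3.

## 2 Preliminaries

Let $X\subseteq\mathbb R^n$ be nonempty, compact and connected. Let $f$ be a $C^2$ diffeomorphism from an open neighborhood of $X$ onto an open subset of $\mathbb R^n$, with $f(X)\subseteq\operatorname{int}X$. We call $f$ *dissipative* if $|\det Df|<1$ on $X$. Write $\mathcal B_r(\cdot)$ for open $r$-neighborhoods and put $F_\delta[x]=\mathcal B_\delta(f(x))$. We always take $\delta$ so small that these balls lie in $X$.

**Definition 1.** The *reachable set* of $x$ is $R[x]=\{f^k(x):k\ge0\}$. A *$\delta$-chain* from $x$ is a sequence $y_0=x,y_1,\dots,y_k$ with $y_i\in F_\delta[y_{i-1}]$, and $R[F_\delta,x]$ is the set of endpoints of such chains. The map $f$ is *robust* if $\bigcap_{\delta>0}R[F_\delta,x]=\overline{R[x]}$ for all $x\in X$.

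**Definition 2.** Let $A=\bigcap_{k\ge0}f^k(X)$. Define the errors
$$\rho(x,\delta)=\sup_{y\in R[F_\delta,x]}\operatorname{dist}(y,R[x]),\qquad \rho(\delta)=\sup_{x\in X}\rho(x,\delta),\qquad \rho_A(\delta)=\sup_{a\in A}\rho(a,\delta).$$

By [12, Lemma 1], $f$ is robust if and only if $\rho(x,\delta)\to0$ as $\delta\to0$ for every $x$.

**From now on $f$ is assumed to be dissipative and robust.** The letters $C,c$ denote positive constants that may change from line to line. They never depend on points, times, radii or $\delta$. The singular values of a matrix are $\sigma_1\ge\dots\ge\sigma_n$, and $\mathcal H^d$ is $d$-dimensional Hausdorff measure.

### 2.1 Minimal Sets

A *minimal set* is a nonempty closed set $M$ with $\overline{R[a]}=M$ for all $a\in M$. The following is a standard trapping region argument; compare [1].

**Proposition 1.** *The set $A$ is connected and is the unique minimal set. In particular, $A\subseteq\overline{R[x]}$ for all $x\in X$.*

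*Proof.* The set $A$ is a nested intersection of compact connected sets, so it is connected. Let $M$ be a minimal set, $a\in M$ and $\epsilon>0$. Choose $\delta$ with $U=R[F_\delta,a]\subseteq\mathcal B_\epsilon(M)$. Since $a$ is recurrent, $U=\mathcal B_\delta(f(U))$. Thus $U$ is open and contains $\overline{f(U)}$.

The set $W=\{x\in X:R[x]\cap U\ne\emptyset\}$ is open in $X$. If $x\in\overline W$, then for every $\eta>0$ some $\eta$-chain from $x$ ends in $f(U)$. By robustness $\overline{R[x]}$ meets $\overline{f(U)}\subseteq U$, so $x\in W$. Hence $W=X$, and by compactness $f^k(X)\subseteq U$ for some $k$. As $\epsilon$ was arbitrary, $A\subseteq M$. Also $M=f(M)$, so $M\subseteq A$. Finally, every $\overline{R[x]}$ contains a minimal set. ∎

Pushing outward at a point of $A$ with largest first coordinate shows that $\rho(\delta)\ge\rho_A(\delta)\ge\delta$.

**Definition 3.** The set $A$ is a *hyperbolic sink* if it is a single point at which all eigenvalues of $Df$ have modulus less than one. It is *normally attracting* if it is a $C^1$ submanifold and there is $\lambda<1$ such that
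$$\|N_k(a)\|\cdot\max\{1,\|(Df^k|_{T_aA})^{-1}\|\}\le C\lambda^k\qquad(a\in A,\ k\ge0),$$
where $N_k(a):\mathbb R^n/T_aA\to\mathbb R^n/T_{f^k(a)}A$ is induced by $Df^k(a)$.

Besides Oseledets' theorem [21], we use the following known results.

**Proposition 2.**

1. *An upper semicontinuous compact-valued multifunction between nonempty compact metric spaces has a point of continuity* [13].
2. *A minimal isometry of a compact metric space is a translation for some compact abelian group structure. The metric is translation invariant, and Haar measure is the only invariant probability measure* [21].
3. *A compact, connected, locally connected, metrizable abelian group of finite topological dimension $d$ is isomorphic to $\mathbb T^d=\mathbb R^d/\mathbb Z^d$* [20].
4. *A compact connected set with more than one point and finite $\mathcal H^1$-measure is locally connected, has dimension one, and contains a rectifiable arc* [9].
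5. *If $A$ is normally attracting, then $TA$ has a continuous invariant complement. Moreover, there is $\theta<1$ such that for each $x\in X$ some $a\in A$ satisfies $|f^k(x)-f^k(a)|\le C\theta^k\operatorname{dist}(x,A)$ for all $k\ge0$* [11, 15].

### 2.2 Chains and Derivatives

Write a $\delta$-chain from $x$ as $y_i=f(y_{i-1})+\xi_i$. Telescoping the points $f^{k-i}(y_i)$ gives
$$|y_k-f^k(x)|\le\delta\sum_{j<k}\max_X\|Df^j\|. \tag{1}$$
Taylor's formula, applied at each step, gives
$$y_k-f^k(x)=\sum_{i=1}^kDf^{k-i}(f^i(x))\Big(\xi_i+O\big(|y_{i-1}-f^{i-1}(x)|^2\big)\Big). \tag{2}$$
The response to noise is therefore governed by
$$S_k(x)=\sum_{i=1}^k\|Df^{k-i}(f^i(x))\|\ge1.$$
Given a unit vector $p$, take each $\xi_i$ of length $\delta/2$ in the direction of $Df^{k-i}(f^i(x))^{T}p$. We call this the *chain aimed at $p$*. The linear part of (2) then has $p$-component
$$\frac\delta2\sum_{i=1}^k|Df^{k-i}(f^i(x))^{T}p|.$$
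For some coordinate vector $p$, this is at least $\delta S_k(x)/(2n)$.

We also use the telescoping identity
$$Df^k(x)-Df^k(a)=\sum_{s<k}Df^{k-s-1}(f^{s+1}(a))\big(Df(f^s(x))-Df(f^s(a))\big)Df^s(x). \tag{3}$$
Finally, $\operatorname{cov}(r)$ denotes the least number of $r$-balls centered in $A$ that cover $A$.

## 3 Necessary Conditions on Optimal Robustness

### 3.1 The Best Possible Rate

A noisy orbit might stray from $f^k(x)$ only to land near another point of $R[x]$. Dissipation lets us rule this out for times up to order $\log(1/\delta)$, after a slight change of initial state.

**Lemma 1.** *There is $\kappa>0$ such that $S_k(x)\le8n\,\rho(\delta)/\delta$ for all large $k$, all $x\in f(X)$ and all $\delta\le e^{-\kappa k}$.*

*Proof.* Let $\Lambda$ be a large constant. Then $f$ is $\Lambda$-bi-Lipschitz on $X$, and $S_k$ is $\Lambda^k$-Lipschitz. For large $k$, the ball $\mathcal B_{\Lambda^{-k}}(x)$ lies in $X$. The volume of $f^m(X)$ decays exponentially, so for some $m\le Ck$ this ball contains a point $y\notin f^m(X)$. We have $S_k(x)\le S_k(y)+1\le2S_k(y)$.

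Write $y=f^l(z)$ with $l<m$ and $z\in X\setminus f(X)$. Since $f^2(X)\subseteq\operatorname{int}f(X)$, we have $|z-f^j(z)|\ge c$ for $j\ge2$. This also holds for $j=1$, because $|z-f^2(z)|\le(1+\Lambda)|z-f(z)|$. Hence $f^k(y)$ is at distance at least $c\Lambda^{-m-k}$ from every other point of $R[y]$.

Consider the chain from $y$ aimed at a suitable coordinate vector. By (1) and (2),
$$\frac{\delta}{2n}S_k(y)-\Lambda^k\delta^2\le|y_k-f^k(y)|\le\Lambda^k\delta.$$
If $\kappa$ is large, then $f^k(y)$ is the point of $R[y]$ nearest to $y_k$, and the left side is at least $\delta S_k(y)/(4n)$. Thus $\rho(\delta)\ge\delta S_k(x)/(8n)$. ∎

**Theorem 1.** *Let $f$ be dissipative and robust. Then either:*

1. *$A$ is a hyperbolic sink and $\rho(\delta)=O(\delta)$; or*
2. *$\max_AS_k\ge k$ for all $k$, and $\rho(\delta)\ge c\,\delta\log(1/\delta)$ for all small $\delta$.*

*Proof.* Suppose that $\|Df^l\|<1/2$ on $A$ for some $l$. Since $f^l(A)=A$, we get $\operatorname{cov}(r/2)\le\operatorname{cov}(r)$ for small $r$. So $A$ is finite and, being connected, is a hyperbolic sink. Then $\max_X\|Df^j\|$ decays exponentially, and (1) gives $\rho(\delta)=O(\delta)$.

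Otherwise, for every $l$ there are $a\in A$ and a unit vector $v$ such that $t_i=|Df^i(a)v|$ satisfies $t_l\ge1/2$. Fix $k$. We have
$$S_k(f^i(a))\ge\sum_{s=1}^k\frac{t_{i+k}}{t_{i+s}},\qquad \prod_{i=0}^{l-1}\frac{t_{i+k}}{t_{i+s}}=\prod_{u=s}^{k-1}\frac{t_{l+u}}{t_u}\ge c_k,$$
with $c_k>0$ independent of $l$. Averaging over $i<l$ and using the inequality of arithmetic and geometric means gives $\max_AS_k\ge k\,c_k^{1/l}$. Let $l\to\infty$, and then apply Lemma 1 with $k=\lfloor\kappa^{-1}\log(1/\delta)\rfloor$. ∎

**Definition 4.** We call $f$ *optimally robust* if $\rho_A(\delta)=O(\delta)$ and $\rho(\delta)=O(\delta\log(1/\delta))$.

Since $S_k(x)\le CS_{k-1}(f(x))$ for $k\ge2$, Lemma 1 shows that the bound $\rho(\delta)=O(\delta\log(1/\delta))$ implies
$$S_k(x)\le Ck\qquad(x\in X,\ k\ge1). \tag{4}$$
Along a single orbit, (4) still permits derivatives to grow like $\sqrt k$. It gives more after integration. For $a,b\in A$ put
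$$g_K(a)=\max_{K\le k\le3K}\|Df^k(a)\|,\qquad\Delta_K(a,b)=\max_{K\le k\le3K}|f^k(a)-f^k(b)|.$$

**Lemma 2.** *Assume (4). Then*
$$\|Df^k\|\le C(k+1)\quad\text{and}\quad\|D^2f^k\|\le Ck^4\quad\text{on }X, \tag{5}$$
*and the quadratic terms in (2) contribute $O(k^5\delta^2)$. Moreover, $\int g_K\,d\mu\le C$ for every $K\ge1$ and every invariant probability measure $\mu$ on $A$.*

*Proof.* We have $\|Df^k\|\le CS_k$. The bound on $D^2f^k$ follows from the chain rule, and the bound on the quadratic terms from (1) and (4).

Let $t_i=|Df^i(a)v|$ with $|v|=1$. By (4), $t_k\sum_{i=1}^k1/t_i\le Ck$. The Cauchy–Schwarz inequality then gives $t_k\le\frac Ck\sum_{i=1}^kt_i$. Hence $g_K\le\frac CK\sum_{i=0}^{3K}\|Df^i\|$. By invariance, the last sum has the same integral as $S_{3K+1}$. ∎

### 3.2 An Invariant Measure That Dominates Volume

To use Lemma 2 we need an invariant measure that sees the geometry of $A$. In this subsection we assume (4). We also assume, for some $1\le d<n$, that $f$ *contracts $(d+1)$-volumes*, meaning that for some $\lambda\in(0,1)$
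$$\|\wedge^{d+1}Df^k\|\le C\lambda^k\quad\text{on }A. \tag{6}$$
After increasing $\lambda$, we also have $\sigma_{d+1}(Df^k)\le C\lambda^k$ on $A$. For $\epsilon>0$ define
$$Z_K(\epsilon)=\{a\in A:\sigma_d\big(Df^K(f^{-K}(a))\big)\le e^{-\epsilon K}\}.$$
The covering method of Douady and Oesterlé [8] shows that this set is negligible.

**Lemma 3.** *For every $\epsilon>0$, the set $Z_K(\epsilon)$ can be covered by balls such that the sum of the $d$-th powers of their radii tends to $0$ as $K\to\infty$.*

*Proof.* We may assume $e^{-\epsilon}\ge\lambda$. Fix a small $r_0>0$, and let $a\in A$ and $r\le r_0\lambda^{2k}$. By (5), $f^k$ differs from its linearization on $\mathcal B_r(a)$ by at most $Cr\lambda^k$. Thus $A\cap f^k(\mathcal B_r(a))$ is covered by at most
$$C\lambda^{-dk}\prod_{i\le d}\max\{\sigma_i(Df^k(a)),\lambda^k\}$$
balls of radius $r\lambda^k$ centered in $A$. In particular, $\operatorname{cov}(r\lambda^k)\le Ck^d\lambda^{-dk}\operatorname{cov}(r)$. Iterating with a large fixed $k$ gives $\operatorname{cov}(r)\le C_\eta r^{-d-\eta}$ for every $\eta>0$.

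Now take $r=r_0\lambda^{2K}$. Cover $f^{-K}(Z_K(\epsilon))$ by at most $\operatorname{cov}(r/2)$ balls of radius $r$ centered in that set, and apply the count above with $k=K$. The resulting sum is at most $C_\eta r^{-\eta}K^{d-1}e^{-\epsilon K}$, which tends to $0$ if $\eta$ is small. ∎

Let $\nu$ be normalized Lebesgue measure on $X$, and let $\mu_K=\frac1K\sum_{j=1}^Kf^j_*\nu$. Every point outside $Z_K(\epsilon)$ receives a definite share of $\mu_K$. The proof combines Pliss' selection of times with a finite-time Lyapunov–Perron construction, as in Pesin theory.

**Lemma 4.** *There are $\epsilon>0$ and radii $r_K\to0$ such that $\mu_K(\mathcal B_{r_K}(a))\ge c\,r_K^d$ for all large $K$ and all $a\in A\setminus Z_K(\epsilon)$.*

*Proof.* Put $\theta=\lambda^{1/5}$, $\tau=-\frac12\log\theta$ and $\epsilon=\tau/(8d)$. For $0\le s\le l\le K$ let $a_l=f^{l-K}(a)$ and $L_{s,l}=Df^{l-s}(a_s)$. Let $E_0$ be spanned by the first $d$ right singular vectors of $L_{0,K}$, and let $E_l=L_{0,l}E_0$. Let $J_{s,l}$ be the $d$-dimensional Jacobian of $L_{s,l}|_{E_s}$. Then $J_{0,K}\ge e^{-\tau K/8}$ and $J_{s,l}\le C(l-s+1)^d$.

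*Step 1: good starting times.* The sequence $\phi(l)=\log J_{0,l}+\tau l$ starts at $0$ and has bounded increments. Since $J_{0,l}=J_{0,K}/J_{l,K}$, it exceeds $\tau K/4$ for $l\ge K/2$ when $K$ is large. For $t\in[0,\tau K/4]$, the last index $i$ with $\phi(i)\le t$ satisfies $\phi(i)>t-C$. As $t$ varies we therefore obtain at least $cK$ indices $i<K/2$ with
$$J_{i,l}\ge\theta^{(l-i)/2}\qquad(i\le l\le K).$$
Put $W_i=\sum_{l=i}^K\theta^{l-i}\|L_{l,K}\|$. By (4), $\sum_iW_i\le CK$, so at least half of these indices also have $W_i\le C$. Fix one, let $j=K-i\geq K/2$, and renumber so that $i=0$ and $a_j=a$.

*Step 2: orbits that approach $(a_l)$.* With respect to the splittings $E_l\oplus E_l^\perp$, the map $L_{s,l}$ is block upper triangular. Call its diagonal blocks $T_{s,l}$ and $N_{s,l}$, and call $B_s$ the off-diagonal block of $L_{s,s+1}$. Since $J_{s,l}=J_{0,l}/J_{0,s}\ge c\,\theta^{l/2}(l+1)^{-d}$, we have
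$$\|T_{s,l}^{-1}\|\le\frac{\|T_{s,l}\|^{d-1}}{J_{s,l}}\le C\theta^{-l},\qquad\|N_{s,l}\|\le\frac{\|\wedge^{d+1}L_{s,l}\|}{J_{s,l}}\le C\theta^{4l-5s}.$$
Write $f(a_s+z)=a_{s+1}+L_{s,s+1}z+\zeta_s(z)$, where $|\zeta_s(z)|\le C|z|^2$. Let $\zeta_s^\parallel$ and $\zeta_s^\perp$ be the components of $\zeta_s$ in $E_{s+1}$ and $E_{s+1}^\perp$.

Let $\beta>0$ be a small constant, and let $w\in E_0^\perp$ with $|w|\le\beta^2$. Given a sequence $(z_l)_{l=0}^j$ with $|z_l|\le\beta\theta^{3l}$, define
$$v_l=N_{0,l}w+\sum_{s<l}N_{s+1,l}\,\zeta_s^\perp(z_s),\qquad u_l=-\sum_{s=l}^{j-1}T_{l,s+1}^{-1}\big(B_sv_s+\zeta_s^\parallel(z_s)\big).$$
The bounds above give $|v_l|\le C\beta^2\theta^{4l}$ and then $|u_l|\le C\beta^2\theta^{3l}$. For small $\beta$, the continuous map $(z_l)\mapsto(u_l+v_l)$ therefore sends this compact convex set of sequences into itself. By Brouwer's theorem it has a fixed point, and a fixed point satisfies $z_{l+1}=L_{l,l+1}z_l+\zeta_l(z_l)$. So there is a point $x_w\in a_0+w+E_0$ with
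$$|f^l(x_w)-a_l|\le\beta\theta^{3l}\qquad(0\le l\le j).$$

*Step 3: volume.* By (3) and (5),
$$\|Df^j(x_w)\|\le\|L_{0,j}\|+C\sum_{s<j}\|L_{s+1,j}\|\,\theta^{3s}(s+1)\le CW_0\le C.$$
By (5) again, $\|Df^j\|\le C$ on the ball of radius $K^{-4}$ about $x_w$. Thus $f^j$ maps this ball into $\mathcal B_{r_K}(a)$, where $r_K=CK^{-4}$ for a suitable fixed $C$. Fubini's theorem in the variable $w$ gives $f^j_*\nu(\mathcal B_{r_K}(a))\ge cK^{-4d}$. This holds for at least $cK$ values of $j$. ∎

**Theorem 2.** *Assume (4) and (6). Then there is an invariant probability measure $\mu$ on $A$ such that $\mathcal H^d(Y)\le C\mu(Y)$ for all Borel sets $Y\subseteq A$.*

*Proof.* Let $\mu$ be a weak limit of $\mu_K$ along a subsequence. It is invariant and supported on $A$. Let $Y\subseteq A$ be closed. By Lemma 4, a maximal $2r_K$-separated subset of $Y\setminus Z_K(\epsilon)$ has at most $Cr_K^{-d}\mu_K(\mathcal B_{r_K}(Y))$ points. The $3r_K$-balls about these points and the balls of Lemma 3 together cover $Y$. Hence, along the subsequence,
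$$\mathcal H^d(Y)\le C\limsup\mu_K(\mathcal B_{r_K}(Y))\le C\mu(Y).$$
In particular $\mathcal H^d(A)<\infty$, and the inequality extends to Borel sets by regularity. ∎

### 3.3 Quasi-Periodicity

The first part of the next lemma is close to the measure-theoretic criterion for equicontinuity of Huang, Lu and Ye [16].

**Lemma 5.** *Let $\mu$ be an invariant probability measure on $A$, and let $d\ge1$. Suppose that for every small $r>0$ and every $K$ there is $a\in A$ with*
$$\mu\{b\in A:\Delta_K(a,b)\le r\}\ge cr^d.$$
*Then the family $\{f^k|_A\}_{k\in\mathbb Z}$ is equicontinuous, and $\mu$ is the only invariant probability measure. If $A$ is also locally connected and of dimension $d$, then there are a Lipschitz homeomorphism $h:\mathbb T^d\to A$ and $\alpha\in\mathbb T^d$ with $f(h(t))=h(t+\alpha)$.*

*Proof.* Put $\Delta(a,b)=\sup_{k\in\mathbb Z}|f^k(a)-f^k(b)|$. This is a complete metric on $A$ for which $f$ is an isometry. For fixed $r$, the sets
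$$\Big\{a\in A:\mu\big\{b:\max_{|k|\le K}|f^k(a)-f^k(b)|\le r\big\}\ge cr^d\Big\}$$
are compact and nested. They are nonempty, as we see by applying $f^{2K}$ to the hypothesis. Their intersection is the set of points whose closed $\Delta$-ball of radius $r$ has measure at least $cr^d$. It is closed, nonempty and invariant, so it equals $A$.

Thus $(A,\Delta)$ is totally bounded, hence compact, and $\Delta$ induces the usual topology. This is equicontinuity, and Proposition 2(2) gives uniqueness of $\mu$.

Under the further hypothesis, Proposition 2(3) identifies $A$ with $\mathbb T^d$ and $\mu$ with Lebesgue measure. Let $|t|$ denote flat distance to $0$. A small $t\ne0$ has a multiple $mt$ with $m\le1/|t|$ and $|mt|\ge1/8$. Since $\Delta(0,mt)\le m\Delta(0,t)$, we get $\Delta(0,t)\ge c|t|$.

So a $\Delta$-ball of radius $r$ lies in a flat ball of radius $Cr$ and has measure at least $cr^d$. By packing, a flat ball of radius $r$ is covered by boundedly many closed $\Delta$-balls of radius $2r$. Being connected, it has $\Delta$-diameter at most $Cr$. As $\Delta$ dominates the Euclidean distance, $h$ is Lipschitz. ∎

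We now bring in the bound on $\rho_A$. It supplies both the volume contraction (6) and a way to move around inside $A$.

**Lemma 6.** *Suppose that $\rho_A(\delta)=O(\delta)$. Then there are $0\le d<n$, $\lambda<1$, a point $a_*\in A$ and a $d$-dimensional subspace $H$, with orthogonal projection $\pi$, such that:*

1. *There is a compact set $\mathcal G$ of pairs $(a,E)$, with $a\in A$ and $E$ a $d$-dimensional subspace, that contains $(a_*,H)$, projects onto $A$, and is invariant under $(f,Df)$ and its inverse. For $(a,E)\in\mathcal G$, $v\in\mathbb R^n$ and $k\ge0$,*
$$\operatorname{dist}\big(Df^k(a)v,Df^k(a)E\big)\le C\lambda^k\operatorname{dist}(v,E). \tag{7}$$
2. *For all $a\in A$ near $a_*$ and all small $v\in H$, there is $b\in A$ with $\pi(b-a)=v$ and $|b-a|\le4|v|$.*

*Proof.* Call $p$ a *normal* at $a\in A$ if $\langle p,b-a\rangle\le o(|b-a|)$ as $b\to a$ in $A$. Then $p_j=Df^j(f^{-j}(a))^{T}p$ is a normal at $f^{-j}(a)$ for every $j\in\mathbb Z$. A unit normal satisfies
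$$\operatorname{dist}(a+v,A)\ge\langle p,v\rangle-o(|v|).$$
Apply this to the endpoint of the chain of length $k$ from $f^{-k}(a)$ aimed at $p$. Letting $\delta\to0$ and then $k\to\infty$ gives $\sum_{j\ge0}|p_j|\le C|p|$. The same inequality holds for each $p_j$, so the tails of this series decay geometrically. Hence, for some $\lambda<1$,
$$|p_j|\le C\lambda^j|p|\qquad(j\ge0). \tag{8}$$

Let $\mathcal N[a]$ be the set of limits of unit normals at points tending to $a$. Its elements satisfy (8), and $\mathcal N$ has compact graph. The set where $\mathcal N[a]\ne\emptyset$ is closed and invariant, and it contains any point of $A$ with largest first coordinate. So it is all of $A$. By Proposition 2(1), $\mathcal N$ is continuous at some $a_*$. Let $H=\mathcal N[a_*]^\perp$ and $d=\dim H<n$.

For item 1, let $P_k$ be the span of $\mathcal N[f^k(a_*)]$, for $k\in\mathbb Z$. By invariance, $P_k^\perp=Df^k(a_*)H$. When $f^k(a_*)$ is near $a_*$, lower semicontinuity gives a basis of $P_k$ in $\mathcal N[f^k(a_*)]$ that is close to a fixed basis of $P_0$. For these $k$, (8) holds on all of $P_k$ with a uniform constant. By minimality these $k$ have bounded gaps, so the same is true for every $k$. By duality, this is (7) for the pairs $(f^k(a_*),P_k^\perp)$. Let $\mathcal G$ be the closure of the set of these pairs.

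For item 2, let $v\ne0$ and let $b\in A$ minimize
$$|\pi(b-a)-v|+\frac{|b-a|^2}{16|v|}.$$
Comparison with $b=a$ gives $|b-a|\le4|v|$. Suppose that $w=\pi(b-a)-v\ne0$. Then the negative gradient $p=-w/|w|-(b-a)/(8|v|)$ is a normal at $b$, and $|\pi p|\ge1/2\ge|p|/3$. For $b$ near $a_*$ this contradicts upper semicontinuity, since $\pi$ vanishes on $\mathcal N[a_*]$. ∎

We can now identify the optimally robust systems.

**Theorem 3.** *Let $X\subseteq\mathbb R^n$ be compact and connected, and let $f$ be a dissipative, robust $C^2$ diffeomorphism with $f(X)\subseteq\operatorname{int}X$. Suppose that $A$ is not a hyperbolic sink. Then the following are equivalent:*

1. *$f$ is optimally robust.*
2. *$A$ is a normally attracting $C^1$ submanifold and*
$$\sup_{a\in A,\ k\ge1}\ \frac1k\sum_{j<k}\big\|Df^j|_{T_{f^{-j}(a)}A}\big\|<\infty.$$

*In this case, with $d=\dim A\ge1$, there is a Lipschitz homeomorphism $h:\mathbb T^d\to A$ that conjugates a minimal translation to $f|_A$.*

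*Proof.* Assume item 1, so that (4) holds, and take $d,a_*,H,\mathcal G$ from Lemma 6. By (7), $\sigma_{d+1}(Df^k)\le C\lambda^k$ on $A$. If $d=0$, the proof of Theorem 1 would make $A$ a hyperbolic sink, so $d\ge1$. By (5), $f$ contracts $(d+1)$-volumes. Let $\mu$ be the measure of Theorem 2.

*Step 1: equicontinuity.* The points $b$ allowed in Lemma 6(2) form a multifunction of $(a,v)$ with closed graph, so it has a Borel selection $\Psi(a,v)$. Fix a small ball $Q\subseteq H$ about $0$. Given $K$ and a small $r$, take a large integer $m$. For $t\in Q$ and $v\in H$ with $|v|\le r$, define
$$s_0=\Psi(a_*,t),\qquad s_{i+1}=\Psi(s_i,v/m)\quad(0\le i<m).$$
These points stay within $4(|t|+r)$ of $a_*$, so they are well defined, and $\pi(s_i-a_*)=t+iv/m$.

Fix $v$ and $i$. For a Borel set $Y\subseteq A$, the set $\{t:s_i\in Y\}$ lies in a translate of $\pi(Y)$. Its Lebesgue measure is therefore at most $\mathcal H^d(Y)\le C\mu(Y)$. By Lemma 2, $\int_Qg_K(s_i)\,dt\le C$. If $m$ is large enough in terms of $K$, then $\Delta_K(s_i,s_{i+1})\le(g_K(s_i)+1)\,4r/m$. Summing over $i$ gives
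$$\int_Q\Delta_K(s_0,s_m)\,dt\le Cr.$$

By Fubini's theorem and Markov's inequality, there is a $t$ such that $\Delta_K(s_0,s_m)\le Cr$ for at least half of the vectors $v$, in measure. The point $s_0$ does not depend on $v$. So the set $\{b\in A:\Delta_K(s_0,b)\le Cr\}$ has a projection of measure at least $cr^d$, and hence has $\mu$-measure at least $cr^d$. After rescaling $r$, Lemma 5 applies.

*Step 2: no exponential contraction along $\mathcal G$.* By Lemma 5, $\mu$ is the only invariant measure, so it is ergodic. Let $\chi_1\ge\dots\ge\chi_n$ be its Lyapunov exponents. By (5), $\chi_1\le0$.

If $\chi_d<0$, then $\mu(A\setminus Z_K(\epsilon))\to0$ for $\epsilon=|\chi_d|/2$. Theorem 2 and Lemma 3 would then give $\mathcal H^d(A)=0$. This is impossible, since $\pi(A)$ has interior in $H$. Thus $\chi_1=\dots=\chi_d=0$.

Every ergodic invariant measure on $\mathcal G$ projects to $\mu$. By (7), its $n-d$ exponents on the quotient $\mathbb R^n/E$ are negative, so its $d$ exponents on $E$ vanish. The logarithm of the Jacobian of $Df(a)|_E$ is therefore a continuous function on $\mathcal G$ with integral zero for every invariant measure. Its Birkhoff averages converge to zero uniformly. Together with (5), this gives
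$$\|(Df^k(a)|_E)^{-1}\|\le e^{o(k)}\quad\text{uniformly on }\mathcal G. \tag{9}$$

*Step 3: smoothness.* We use a cone argument similar to that of [5]. We claim that for $(a,E)\in\mathcal G$,
$$\operatorname{dist}(b-b',E)=o(|b-b'|)\quad\text{as }b,b'\to a\text{ in }A. \tag{10}$$
By (7) and (9), there are $k$ and $M\ge3$ such that, for all $(a,E)\in\mathcal G$, the map $L=Df^{-k}(a)$ satisfies
$$\operatorname{dist}(Lv,LE)\ge M\operatorname{dist}(v,E),\qquad\|L|_E\|\le M/2.$$
Fix a small $\eta>0$. Let $v=b-b'\ne0$, and suppose that $\ell=\operatorname{dist}(v,E)\ge\eta|v|$. If $b,b'$ are close enough to $a$, uniformly in $a$, then $v'=f^{-k}(b)-f^{-k}(b')$ satisfies $|v'-Lv|\le\eta|v|\le\ell$. Hence
$$\operatorname{dist}(v',LE)\ge(M-1)\ell,\qquad|v'|\le\Big(\frac M{2\eta}+\|L\|+1\Big)\ell\le\frac{(M-1)\ell}{\eta}.$$
So $v'$ satisfies the same cone condition, and $\ell$ has at least doubled. By equicontinuity, if $b,b'$ start sufficiently close to $a$, this can be repeated indefinitely. That contradicts the boundedness of $A$ and proves (10).

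By (10) at $(a_*,H)$ and Lemma 6(2), the set $A$ is, near $a_*$, the graph of a Lipschitz function on an open subset of $H$. By (10) at the other points, this function is strictly differentiable everywhere, hence $C^1$. By minimality, $A$ is a $C^1$ submanifold of dimension $d$, and $E=T_aA$ for all $(a,E)\in\mathcal G$. It is normally attracting by (7) and (9). Item 2 now follows from (4), and Lemma 5 gives $h$.

*Step 4: the converse.* Assume item 2. The invariant splitting of Proposition 2(5) gives $S_k\le Ck$ on $A$. By continuity, and because $A$ attracts $X$ uniformly, it follows that $\max_X\|Df^k\|\le e^{o(k)}$.

Let $x\in X$ and take $a$ as in Proposition 2(5). Apply (3) to each pair $f^i(x),f^i(a)$ over $k-i$ steps and sum over $i$. This gives
$$S_k(x)\le S_k(a)+C\sum_{s<k}\|Df^{k-s-1}(f^{s+1}(a))\|\,s\,\theta^se^{o(s)}\le CS_k(a).$$
So (4) holds.

Choose $l$ with $\operatorname{dist}(f^l(x),A)\le\frac12\operatorname{dist}(x,A)$ on $X$. Every $\delta$-chain from $x$ then satisfies
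$$\operatorname{dist}(y_k,A)\le C\big(2^{-k/l}\operatorname{dist}(x,A)+\delta\big).$$
Thus $\rho_A(\delta)=O(\delta)$. For $k\ge l\log_2(1/\delta)$, the point $y_k$ is within $C\delta$ of $A\subseteq\overline{R[x]}$. For smaller $k$, (2) and Lemma 2 give $|y_k-f^k(x)|\le Ck\delta+Ck^5\delta^2$. Hence $\rho(\delta)=O(\delta\log(1/\delta))$. ∎

In particular, a normally attracting torus on which $f$ is $C^1$-conjugate to a minimal translation gives an optimally robust system. When $f$ contracts areas, quasi-periodicity follows with no hypothesis on $\rho_A$.

**Corollary 3.1.** *Let $f$ be dissipative and robust. Suppose that $f$ contracts $2$-volumes, as it always does when $n=2$, and that $\rho(\delta)=O(\delta\log(1/\delta))$. Then either $A$ is a hyperbolic sink, or $A$ is a rectifiable simple closed curve on which $f$ is conjugate to an irrational rotation.*

*Proof.* Suppose that $A$ is not a hyperbolic sink. If $A=\{a\}$, then $S_k(a)\ge k$ by Theorem 1. By Lemma 2, a suitably aimed chain from $a$ of length $\lfloor\delta^{-1/5}\rfloor$ ends at distance at least $c\delta^{4/5}$ from $a$, a contradiction. So $A$ has more than one point.

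Theorem 2 with $d=1$ and Lemma 2 give $\mathcal H^1(A)<\infty$ and $\int_Ag_K\,d\mathcal H^1\le C$. By Proposition 2(4), $A$ is locally connected, is one-dimensional, and contains a rectifiable arc. For small $r$, this arc contains at least $c/r$ disjoint subarcs of length $r$. On one of them the integral of $g_K$ is at most $Cr$. That subarc has $\Delta_K$-diameter at most $Cr$ and $\mu$-measure at least $cr$. Now apply Lemma 5. ∎

### 3.4 Sharpness

Let $M\subseteq\mathbb R^n$ be a compact connected smooth hypersurface without boundary, and let $\Phi$ be a smooth minimal diffeomorphism of $M$. On a tubular neighborhood $X\cong M\times[-1,1]$ put $f(z,s)=(\Phi(z),\lambda s)$, with $\lambda>0$ small. Then $f$ is dissipative and $A=M$ is normally attracting. Every orbit closure contains $M$, and a $\delta$-chain is within $C(\lambda^k+\delta)$ of $M$ after $k$ steps. So $f$ is robust, $\rho_A(\delta)=O(\delta)$, and by (1)
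$$\rho(\delta)\le C\delta\log(1/\delta)\max_{0\le k\le\log(1/\delta)}\|D\Phi^k\|_\infty. \tag{11}$$

We build $\Phi$ by the method of Anosov and Katok [2] and Fathi and Herman [10]. Let $\mathcal R_\alpha$ be a circle action on $M$, and put
$$\Phi_m=\Theta_m\mathcal R_{\alpha_m}\Theta_m^{-1},\qquad\Theta_{m+1}=\Theta_mG_m,\qquad\Theta_1=\mathrm{id}.$$
Here $\alpha_m$ is rational with denominator $q_m$, and $G_m$ commutes with $\mathcal R_{\alpha_m}$. We choose $\alpha_{m+1}\ne\alpha_m$ after $G_m$. As $\alpha_{m+1}\to\alpha_m$, we have $q_{m+1}\to\infty$ and $\Phi_{m+1}\to\Phi_m$ in $C^\infty$. We can therefore make $\Phi_m$ converge to a smooth diffeomorphism $\Phi$ that inherits finitely many prescribed open conditions from each stage. In particular, $\Phi$ can be made minimal if every orbit of $\Phi_{m+1}$ is $1/m$-dense.

**Example 1 (the rate cannot be relaxed).** Let $\omega:[0,\infty)\to[2,\infty)$ be nondecreasing and unbounded. Take $M=\mathbb T\times S^3\subseteq\mathbb R^5$, with $\mathcal R_\alpha$ rotating the first factor, and regard $S^3$ as a group. Let $G_m(t,g)=(t,\gamma(Nq_mt)g)$, where $\gamma$ is a sufficiently dense smooth loop in $S^3$ and $N$ is a large integer. Then every curve $\Theta_{m+1}(\mathbb T\times\{g\})$ is $1/(2m)$-dense. For large $q_{m+1}$, every orbit of $\Phi_{m+1}$ is $1/m$-dense.

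We maintain $\|D\Phi_m^k\|_\infty<\omega(k)$ for all $k\ge0$, in the product metric. Indeed,
$$\|D\Phi_{m+1}^k\|_\infty\le\|D\Theta_{m+1}\|_\infty\|D\Theta_{m+1}^{-1}\|_\infty$$
whatever $\alpha_{m+1}$ is. This settles all but finitely many $k$, and the rest follow by taking $\alpha_{m+1}$ near $\alpha_m$. By (11),
$$\rho_A(\delta)=O(\delta),\qquad\rho(\delta)=O\big(\delta\log(1/\delta)\,\omega(\log(1/\delta))\big),$$
although $A=\mathbb T\times S^3$ is not a torus.

**Example 2 (the conjugacy need not be bi-Lipschitz).** Take $M=\mathbb T\subseteq\mathbb R^2$ and put
$$\Gamma(\Phi)=\sup_{z,k}\frac1k\sum_{j<k}(\Phi^j)'(\Phi^{-j}(z)).$$
For a positive periodic function $\psi$, let $[\psi]$ be its Muckenhoupt $A_1$ constant. This is the supremum, over intervals $I$, of the mean of $\psi$ on $I$ divided by $\inf_I\psi$. It is finite for $\operatorname{dist}(t,\mathbb Z)^{-1/2}$. It satisfies $[\psi^s]\le[\psi]^s$ for $0<s<1$, and mollification does not increase it. So there are smooth $\psi_m>0$ with $[\psi_m]\le1+2^{-m}$, with $\int_0^11/\psi_m=1$, and with $\max\psi_m/\min\psi_m$ as large as we like.

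Define $G_m$ by $G_m(0)=0$ and $G_m'(t)=1/\psi_m(q_mt)$, and let $w_m=1/\Theta_m'$. A bar will denote averaging over the orbits of $\mathcal R_{\alpha_m}$. By taking $q_m$ large, we may assume $\max\bar w_m/\min\bar w_m\le1+2^{-m}$. The function $w=w_{m+1}$ has $\bar w(t)=\bar w_m(G_m(t))\,\psi_m(q_mt)$, so $[\bar w]\le(1+2^{-m})^2$.

The averages defining $\Gamma(\Phi_{m+1})$ are
$$\frac1{w(t)}\cdot\frac1k\sum_{j<k}w(t-j\alpha_{m+1}).$$
For bounded $k$, they tend to those of $\Phi_m$ as $\alpha_{m+1}\to\alpha_m$. For large $k$, group the terms into blocks of length $q_m$. Up to an error $O(1/k+|\alpha_{m+1}-\alpha_m|)$, with a constant depending on $m$, the second factor is a mean of $\bar w$ over an interval with endpoint $t$. This mean is at most $[\bar w]\,\bar w(t)\le[\bar w]\,\Gamma(\Phi_m)\,w(t)$.

We can thus arrange $\Gamma(\Phi_{m+1})\le(1+2^{-m})^3\Gamma(\Phi_m)$, so that $\Gamma(\Phi)<\infty$. For large $q_{m+1}$ the orbits of $\Phi_{m+1}$ are $1/m$-dense, so $\Phi$ can be made minimal. By Theorem 3, $f$ is optimally robust.

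Finally, choose $\psi_m$ so that $\max w_{m+1}/\min w_{m+1}>m$. For large $q_{m+1}$, some iterate of $\Phi_{m+1}$ then has derivative greater than $m$ somewhere, which is an open condition. The iterates of $\Phi$ therefore have unbounded derivatives, and no conjugacy to a rotation is bi-Lipschitz.

## 4 Discussion and Conclusions

The results can be read in terms of the safety problem discussed in [12]. For the systems considered here, a safety margin $\epsilon$ protects every initial state against noise of order $\epsilon$ only when the attractor is a hyperbolic sink. Otherwise the guaranteed noise level is at most of order $\epsilon/\log(1/\epsilon)$. A system without a sink that attains this level, and whose attractor responds linearly to noise, must be quasi-periodic.

The absence of control matters. The system that chooses between $x\mapsto x/3$ and $x\mapsto(x+2)/3$ has error $O(\delta)$ from every initial state, yet its minimal set is a Cantor set.

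Two questions remain open. We used dissipation in Lemma 1, and we do not know whether it can be dropped. We also do not know whether the bound on $\rho$ alone forces quasi-periodicity beyond the area-contracting case of Corollary 3.1.
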